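# Boolean threshold functions with minimum specification number whose large minors are hard to specify

Claude

*Autonomous unpublished manuscript*

**Abstract.** At least $n+1$ points are needed to specify a Boolean threshold function of $n$ variables. Lozin, Zamaraev, Zamaraeva and Zolotykh asked whether the functions attaining this bound can be generated by finitely many operations. Each of their operations keeps its argument as a *minor* of its result: the argument is recovered by fixing and identifying literals. We show that operations with this property must be allowed to almost double the number of variables. For every large $n$ we construct a function of $n$ variables with minimum specification number such that no proper minor with at least $n/2+10^4\sqrt n$ variables has minimum specification number. Moreover, for each $0<\varepsilon<1/2$ and large $n$, there is a function with specification number $n+1$ whose proper minors with at least $(1/2+\varepsilon)n$ variables, all relevant, have specification number $2^{\Omega(\varepsilon n)}$. The constant $1/2$ is best possible in both statements.

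*Keywords:* Boolean threshold function, specification number, essential points, minor

## 1. Introduction

A teacher who wants to identify a function within a known class has to reveal its values on a set of points where no other member of the class agrees with it [4]. The smallest size of such a set is the *specification number* of the function. We consider this parameter for Boolean threshold functions, i.e. functions whose ones and zeros can be separated by a hyperplane.

The specification number of a threshold function of $n$ variables is at least $n+1$ [5, 2]. We write $\mathcal T_n$ for the set of functions attaining this bound. Anthony, Brightwell and Shawe-Taylor [2] conjectured that all of them are linear read-once, and counterexamples were found in [7, 8].

Lozin, Zamaraev, Zamaraeva and Zolotykh [9] proposed to describe $\mathcal T_n$ inductively. They studied three operations that add one variable, and showed that these generate $\mathcal T_n$ for $n\le5$ but miss a function in $\mathcal T_6$. They suggested a fourth operation, adding two variables, and asked whether finitely many operations suffice. Anthony [1] has recently interpreted their operations geometrically and determined exactly when the fourth one yields minimum specification number.

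In all four operations the argument is a minor of the result. Such operations can reach a function in $\mathcal T_n$ only if one of its proper minors also has minimum specification number. It is known that *some* minors may fail to have it: a function in $\mathcal T_n$ can have a restriction with $m$ variables and specification number $2m$ [9, Section 3]. To limit the inductive approach, however, one has to control *all* large minors. We are not aware of an earlier result of this kind.

In this paper we find the limit asymptotically. For $n\ge3$, every function in $\mathcal T_n$ has a proper restriction with $\lceil (n+1)/2\rceil$ variables and minimum specification number. Our main result is that just above this size all proper minors can be hard to specify. For large $n$ and any $t$ with $10^4\sqrt n\le t\le n/2$, we construct $f\in\mathcal T_n$ such that every proper minor of $f$ with at least $n/2+t$ variables, all relevant, has specification number $2^{\Omega(t)}$. Hence the answer to the question of [9] is negative for operations that keep their argument as a minor and add a bounded number of variables. It remains negative if infinitely many such operations are allowed and each may add up to $(1/2-\varepsilon)n$ of the $n$ variables.

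Section 2 contains definitions and known facts. The restriction to half of the variables is found in Section 3. We construct $f$ in Section 4 and study its minors in Section 5. Section 6 lists some open problems.

## 2. Preliminaries

### 2.1. Threshold functions and essential points

A function $f:\{0,1\}^n\to\{0,1\}$ is *threshold* if there is an affine function $\phi$ such that $f(\mathbf x)=1$ exactly when $\phi(\mathbf x)>0$. One can always choose $\phi$ to be non-zero on the cube. The coefficients of the variables in $\phi$ are their *weights*. An affine function has the *right sign* at $\mathbf x$ if it is positive there when $f(\mathbf x)=1$ and negative there when $f(\mathbf x)=0$.

A set of points *specifies* $f$ if no other threshold function agrees with $f$ on it. The specification number $\sigma(f)$ is the least size of such a set. A point is *essential* if changing the value of $f$ at this point alone gives a threshold function. We use the following facts; see also [9, Section 2.2] and [1, Sections 2 and 3].

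**Theorem 1** ([2, 3]). *Let $f$ be a threshold function of $n$ variables.*

1. *The essential points specify $f$, and their number is $\sigma(f)$.*
2. *Some $n+1$ essential points are affinely independent.*
3. *If $f$ has an irrelevant variable, then $\sigma(f)\ge2n$.*
4. *If $f$ is positive and all its variables are relevant, then every essential point is a minimal one or a maximal zero.*
5. *A conjunction or disjunction of literals of all $n$ variables belongs to $\mathcal T_n$.*

In particular, for $n\ge2$ all variables of a function in $\mathcal T_n$ are relevant.

### 2.2. Minors

A function $g(y_1,\dots,y_m)$ is a *minor* of $f(x_1,\dots,x_n)$ if it is obtained by substituting a constant or a literal $y_i,\overline{y_i}$ for each variable of $f$ (see [10]). It is *proper* if $m<n$. Restrictions are minors, and minors of threshold functions are threshold. If all variables of $f$ are relevant, then for each $m<n$ some restriction of $f$ to $m$ variables has the same property [6, Theorem 1].

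We call an operation *conservative* if its argument is always a minor of its result.

**Observation 1.** *The four operations of [9] are conservative.*

Indeed, adding a variable is undone by fixing it. Extension on $x_i$ is undone by substituting $\overline{x_i}$ for the new variable, and symmetric variables extension on $x_i,x_j$ by substituting $x_i$. Operation (10) of [9] is undone by setting both new variables to $0$.

## 3. Restrictions to half of the variables

We start with an elementary fact, which shows that the constant $1/2$ in our main result cannot be lowered.

**Theorem 2.** *Let $f$ be a threshold function of $n\ge3$ variables, all relevant. Then $f$ has a proper restriction in $\mathcal T_m$ with $m=\lceil (n+1)/2\rceil$.*

**Proof.** After negating and renaming variables, we may assume that all weights are positive and that $x_n$ has the least weight. Identify points with subsets of $[n]$. Since $x_n$ is relevant, there is $X\subseteq[n-1]$ with $f(X)=0$ and $f(X\cup\{n\})=1$.

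Removing any element from $X\cup\{n\}$ gives a zero. So setting all other variables to $0$ leaves a conjunction of $|X|+1$ variables. Adding any element to $X$ gives a one. So setting the variables of $X$ to $1$ leaves a disjunction of $n-|X|$ variables. One of these functions has at least $m$ variables, and it restricts to a conjunction or disjunction of exactly $m<n$ variables. □

## 4. A construction of functions with minimum specification number

Our function has two large classes of symmetric variables, with weights approximately in the ratio $(h+1):(-h)$. The remaining variables force this ratio with high precision, by a form of Horner's rule. The precision comes from a single identity involving all of the *test points* defined below. Every proper minor misses a test point, and we exploit this in Section 5.

### 4.1. Variables and test points

From now on $n$ is sufficiently large and $10^4\sqrt n\le t\le n/2$. All implied constants are absolute.

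Let $k$ be the least integer with $k\ge500n/t$ and $k\equiv n-5\pmod{10}$. Let $h$ be the largest multiple of $5$ such that $\nu:=(2h+1)k\le n-100\log_2n$. Then $1000\le k\le505n/t$, and

$$
100k\le h,\qquad \frac t{1100}\le h\le\frac t{1000},\qquad 100\log_2n\le n-\nu\le t. \tag{1}
$$

Also, $n-\nu=10R+15$ for an integer $R$.

The *main variables* are $x_j$, $j\in A\cup B$, where $A$ and $B$ are disjoint, $|A|=hk$ and $|B|=(h+1)k$. Let $N=2^e$ be the least power of two with $N\ge hk$, and put

$$
Q=\lfloor N/k\rfloor+1,\qquad \rho=kQ-N,\qquad P_A=3(h+1)N-Q,\qquad P_B=3hN-Q .
$$

Then $1\le\rho\le k$ and

$$
|A|P_A-|B|P_B=N+\rho. \tag{2}
$$

Let $\ell$ be the number of binary digits of $P_A$, and let $r=R-\ell$. Since $8N\le P_A\le n^2$, we have $r\ge\ell\ge e+4$. Define $c_1,\dots,c_R\in\{0,1\}$ by

$$
P_A=\sum_{i=1}^{r}c_i2^{r-i},\qquad P_B=\sum_{i=r+1}^{R}c_i2^{R-i}.
$$

Put $G=2R+3$. We introduce $G$ Boolean variables $o,u_0,\dots,u_R,v_0,\dots,v_R$, called *registers*. The *ranks* of $o$, $u_i$, $v_i$ are $0$, $2^i$, $-2^i$ respectively. Consider the following $G$ formal inequalities, called *gadgets*:

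$$
C_0:\ o+o>u_0+v_0,\qquad C_r:\ u_r+v_r>o+o,\qquad C_R:\ o+o>u_R+v_R,
$$

$$
\begin{array}{lll}
U_i:\ (u_{i-1}+c_i\Delta)+u_{i-1}>u_i+o, & V_i:\ v_{i-1}+v_{i-1}>v_i+o & (1\le i\le r),\\[2pt]
U_i:\ u_i+o>(u_{i-1}+c_i\Delta)+u_{i-1}, & V_i:\ v_i+o>v_{i-1}+v_{i-1} & (r<i\le R).
\end{array}
$$

We make two exceptions: the last term of $U_{r-e}$ is $(o+a)$, and the last term of $U_{R-e}$ is $(u_{R-e-1}-b)$. For now $\Delta,a,b$ are symbols.

Each gadget has the form $T_{11}+T_{22}>T_{12}+T_{21}$, and each term contains one register. The rank of a term is the rank of its register. The two sides of a gadget have equal total rank.

We view a gadget as a $2\times2$ table whose *cells* hold its terms, and give it two *row variables* and two *column variables* of its own. Registers, row variables and column variables are called *selectors*. The total number of variables is $\nu+5G=n$.

The cells containing $a$ and $b$ are the *$A$-cell* and the *$B$-cell*. All other cells are *ordinary*. A cell is *high* if its term contains $c_i\Delta$ with $c_i=1$, and *low* otherwise.

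**Definition 1.** A point is *regular* if the selectors equal to $1$ are exactly one register, one row variable and one column variable, the last two from the same gadget. The row and the column determine the *cell of the point*. A regular point is *active* if its register is the one in the term of its cell. All other points are *inactive*.

**Definition 2.** The *test points* are the following active points:

- in each ordinary low cell, the point with all main variables equal to $0$;
- in each high cell, the point with all main variables equal to $1$;
- for $j\in A$ (respectively $j\in B$), the point $\mathbf z_j$ of the $A$-cell (respectively $B$-cell) whose only non-zero main variable is $x_j$.

A test point is labelled $1$ if its term is on the left side of the gadget, and $0$ otherwise.

There are $\nu+4G-2$ test points, and every $\mathbf z_j$ is labelled $0$.

### 4.2. Values at active points

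Let $\phi$ be an affine function with main weights $w_j$. The *margin* of a test point $\mathbf p$ is $\phi(\mathbf p)$ if its label is $1$, and $-\phi(\mathbf p)$ otherwise. Let $s_j$ be the margin of $\mathbf z_j$, and let $S=\sum_js_j$. For a gadget $\Gamma$, let $\delta(\Gamma)$ be the sum of the margins in its ordinary cells. Put $\delta_i=\delta(U_i)+\delta(V_i)$ and

$$
E_A=2^r\delta(C_0)+\sum_{i=1}^r2^{r-i}\delta_i+\delta(C_r),\qquad
E_B=2^{\ell}\delta(C_r)+\sum_{i=r+1}^R2^{R-i}\delta_i+\delta(C_R).
$$

We now give the terms numerical values. The name of a register stands for its weight minus the weight of $o$, and $\Delta=\sum_jw_j$. The number $w_j+s_j$ is the same for all $j\in A$, and we call it $a$. It is also the same for all $j\in B$, and we call it $-b$.

Let $w(\mathbf x)$ be the total weight of the main variables equal to $1$ at $\mathbf x$. If $\mathbf x$ is regular, has register $y$, and lies in a cell with term $T$, then

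$$
\phi(\mathbf x)=y-T+w(\mathbf x)+\zeta. \tag{3}
$$

Here $\zeta$ is the value of $\phi$ at the test point of the cell if the cell is ordinary, and $\zeta=0$ otherwise.

**Lemma 1.** *Every affine function satisfies*

$$
P_A\Delta-Na=E_A,\qquad Nb-P_B\Delta=E_B,\qquad \rho\Delta=|A|E_A+|B|E_B+NS. \tag{4}
$$

*Moreover, any real numbers assigned to the test points are the margins of some affine function.*

**Proof.** The two diagonals of a table use the same row and column variables. By (3), the left side of a gadget $\Gamma$ minus its right side therefore equals $\delta(\Gamma)$. Put $\omega_i=u_i+v_i$. Then $\omega_0=-\delta(C_0)$, $\omega_r=\delta(C_r)$, $\omega_R=-\delta(C_R)$, and

$$
\omega_i=2\omega_{i-1}+c_i\Delta\mp\delta_i . \tag{5}
$$

The sign is minus for $i\le r$ and plus for $i>r$. There is an extra summand $-a$ when $i=r-e$, and $-b$ when $i=R-e$. Solving the recurrence on the two intervals gives the first two identities. The third follows from them, from (2), and from $\Delta=|A|a-|B|b-S$.

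Conversely, given the margins, define $\Delta,a,b$ by (4). Put $w_j=a-s_j$ on $A$ and $w_j=-b-s_j$ on $B$. By (2), these weights sum to $\Delta$. Give $o$ and $u_0$ weight $0$, and determine the other registers from the equations of $C_0$, $U_i$ and $V_i$. The equations of $C_r$ and $C_R$ then hold by (4). So in each table the numbers $\zeta-T$ have equal sums on the two diagonals. Hence they can be written as sums of row and column weights, as (3) requires. □

If all margins are positive, then $\Delta>0$ by (4). We call $\phi$ *normalised* if all margins are positive and $\Delta=k$. In this case (4) shows that the sum of all margins is at most

$$
E_A+E_B+S\le k/h\le0.01. \tag{6}
$$

For an active point $\mathbf x$, let $\alpha(\mathbf x)$ be its number of ones in $A$ minus the corresponding number for a test point of its cell. Define $\beta(\mathbf x)$ in the same way for $B$, and put

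$$
d(\mathbf x)=(h+1)\alpha(\mathbf x)-h\beta(\mathbf x).
$$

**Lemma 2.** *Let $\phi$ be normalised. There are $M\in[3k-1,3k]$ and $\eta\in[1,1.01]$ such that $a=(h+1)M+\eta/h$, $b=hM$, and every active point $\mathbf x$ satisfies*

$$
\bigl|\phi(\mathbf x)-Md(\mathbf x)-\eta\,\alpha(\mathbf x)/h\bigr|\le0.01. \tag{7}
$$

*If $\mathbf x$ is active and is not a test point, then the following hold.*

1. *If $d(\mathbf x)\ne0$, then $\phi(\mathbf x)$ has the sign of $d(\mathbf x)$, and $|\phi(\mathbf x)|\ge k$.*
2. *If $d(\mathbf x)=0$, then $\phi(\mathbf x)$ is positive in a low cell and negative in a high cell.*
3. *We have $|\phi(\mathbf x)|\ge\max\{1/2,\ p/(3h)\}$, where $p$ counts the main variables equal to $1$ if the cell is low, and those equal to $0$ if it is high.*

**Proof.** Put $\eta=ha-(h+1)b=1+S/k$ and $M=b/h=3k-(Qk-E_B)/(Nh)$. Their bounds follow from (6) and $N<Qk\le2N$. By (3) and (6), the value $\phi(\mathbf x)$ is within $0.01$ of $\alpha(\mathbf x)a-\beta(\mathbf x)b$. This is (7).

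As $|\alpha(\mathbf x)|\le hk$, statement 1 follows. So does statement 3 when $d(\mathbf x)\neq0$, because $p\le\nu\le3hk$.

If $d(\mathbf x)=0$, then $\alpha(\mathbf x)=\lambda h$ and $\beta(\mathbf x)=\lambda(h+1)$ for an integer $\lambda$. Only test points have $\lambda=0$. Otherwise $\lambda\ge1$ in a low cell and $\lambda\le-1$ in a high cell. Now (7) and $p\le(2h+2)|\lambda|$ give statements 2 and 3. □

### 4.3. Completing the specifying set

An affine function *fits* a labelled set $Z$ if it is positive at the points labelled $1$ and negative at those labelled $0$. The set $Z$ is *consistent* if some function fits it. It *forces* a point if all fitting functions have the same non-zero sign there. By Lemmas 1 and 2, the test points are consistent and force all active points.

To force the remaining points we use the following device. It is an abstract form of the last step in the proof of [9, Theorem 6].

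**Claim 1.** *Let $Z$ be consistent. Let $\mathbf a,\mathbf b$ be points such that $\phi(\mathbf a)+\phi(\mathbf b)$ has the same non-zero sign for all $\phi$ fitting $Z$. Suppose that an affine function $\tau$ vanishes on $Z$ and satisfies $\tau(\mathbf a)=1$, $\tau(\mathbf b)=-1$. Then one labelled point can be added to $Z$ so that the new set is consistent, forces $\mathbf a$ to be a one, and forces $\mathbf b$ to be a zero.*

**Proof.** If the sum is negative, add $\mathbf a$ with label $1$. Otherwise add $\mathbf b$ with label $0$. The other point is then forced. For consistency, add a large multiple of $\tau$ to a function fitting $Z$. □

**Theorem 3.** *There is $f\in\mathcal T_n$ with the following properties.*

1. *Every normalised affine function has the right sign at all active points.*
2. *Some affine function $\tau$ of the selectors vanishes at all active points and has the right sign at all inactive points.*

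**Proof.** We enlarge the set of test points in three steps. At each stage $\phi$ is an arbitrary function fitting the current set, scaled to be normalised.

*Step 1: regular points.* The weights in $A$ are positive and those in $B$ are negative. Let $W=\sum_{j\in A}w_j$. By Lemma 2, $W\ge2h^2k^2$. The maximum of $w(\mathbf x)$ is $W$ and its minimum is $k-W$. They are attained when the main part of $\mathbf x$ is the indicator vector $\mathbf 1_A$ or $\mathbf 1_B$ respectively.

The equations of $C_0$ and $V_i$ give $|v_i+2^iu_0|\le2^\ell E_A+E_B$. This is $O(hk^2)$, by (6) and $2^\ell=O(h^2k)$. Reading (5) backwards from $i=R$ gives $\omega_i=O(hk)$. Thus every register or term $T$ satisfies

$$
T=\operatorname{rank}(T)\,u_0+O(hk^2). \tag{8}
$$

The error is $o(W)$, since $h\to\infty$. For the registers $o,u_0,u_1,v_0,v_1$ the error is at most $k+1$.

Add, with label $1$, the regular point of the $A$-cell with register $u_0$ and main part $\mathbf 1_B$. By (3), this imposes

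$$
u_0>W+a-k. \tag{9}
$$

The two sides of each gadget have equal total rank. So there is an affine function $\tau_1$ of the selectors that equals $\operatorname{rank}(y)-\operatorname{rank}(T)$ at every regular point with register $y$ and term $T$. It vanishes at the test points and equals $1$ at the new point. Hence the enlarged set is consistent.

We claim that $\phi$ has the sign of $\tau_1$ at every inactive regular point. In (3) we have $|w(\mathbf x)+\zeta|<W+1$. If $|\tau_1|\ge2$, the claim follows from (8) and (9).

If $|\tau_1|=1$, then both ranks lie in $\{0,\pm1,\pm2\}$, which excludes the $B$-cell. In an ordinary cell, $\tau_1\cdot(y-T)\ge u_0-3k-2>W+1$. In the $A$-cell with $y=u_0$, the value is at least that at the new point. In the $A$-cell with $y=v_0$, it is at most $-u_0-a+W<0$. This proves the claim.

By (8) and (9), the weights of the registers are ordered by rank.

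*Step 2: a row and a column from different gadgets.* In each gadget the ranks are $\kappa,\kappa$ on one side and $\kappa-\kappa',\kappa+\kappa'$ on the other, where $\kappa'\ge1$. By (3), (8) and (9), which of its two rows is heavier does not depend on $\phi$. The same holds for its columns. The cell in the heavier row and heavier column has the least rank, and the opposite cell has the greatest. The two remaining cells therefore have rank $\kappa$.

Number the gadgets $1,\dots,G$ in the order

$$
C_0,\ U_1,\dots,U_R,\ C_r,\ V_1,\dots,V_R,\ C_R,
$$

and let $\kappa_i$ be the value of $\kappa$ in gadget $i$. It is zero in the $C$-gadgets, positive in the $U$-gadgets and negative in the $V$-gadgets. Hence $\kappa_i+\kappa_{i+1}\ne0$. For $i<G$, define two points by listing their non-zero selectors and their main parts:

- $\mathbf a_i$ has the lighter row of gadget $i+1$, the lighter column of gadget $i$, register $v_R$, and main part $\mathbf 1_B$;
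- $\mathbf b_i$ has the heavier row of gadget $i$, the heavier column of gadget $i+1$, register $u_R$, and main part $\mathbf 1_A$.

Exchanging their columns gives two regular points, in cells of ranks $\kappa_{i+1}$ and $\kappa_i$. Therefore

$$
\phi(\mathbf a_i)+\phi(\mathbf b_i)=-(\kappa_i+\kappa_{i+1})u_0+O(hk^2),
$$

and the sign of this sum does not depend on $\phi$.

Consider the sum of the row variables minus the sum of the column variables of gadgets $i+1,\dots,G$. This function equals $1$ at $\mathbf a_i$ and $-1$ at $\mathbf b_i$. It vanishes at the regular points and at all the other pairs. So we can apply Claim 1 to each pair in turn, adding $G-1$ points.

The point $\mathbf a_i$ minimises $\phi$ among the points whose non-zero selectors are one register, one row of gadget $i+1$ and one column of gadget $i$. All these points are thus ones. In the same way, $\mathbf b_i$ shows that a row of gadget $i$ and a column of gadget $i+1$ give only zeros.

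Every row and every column contains test points of both labels. Take a test point labelled $0$ in gadget $i$, and replace its row by a row of gadget $i+1$. The result is a one. So both rows of gadget $i+1$ are heavier than both rows of gadget $i$. Similarly, both columns of gadget $i+1$ are lighter than both columns of gadget $i$.

Consequently, if the non-zero selectors of a point are one register, a row of gadget $i$ and a column of gadget $i'\neq i$, then the point is forced to have the sign of $i-i'$. Let $\tau_2$ be an affine function of the selectors equal to $i-i'$ at such points and to $0$ at regular points.

*Step 3: the remaining points.* We treat three groups of variables in turn: all rows, all columns, and all registers. The order of the weights within each group is already independent of $\phi$. When we reach a group, we assume that the weights in the earlier groups are positive. We also assume that all points with exactly one $1$ in the current group and in each later group are forced. This is true at the start. Define two points:

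- $\mathbf a$ has ones at the two lightest variables of the current group and at the lightest variable of each later group, zeros at all other selectors, and main part $\mathbf 1_B$;
- $\mathbf b$ has ones at all variables of the earlier groups and at the heaviest variable of each later group, zeros at all other selectors, and main part $\mathbf 1_A$.

For the group of rows, $\mathbf a+\mathbf b$ is a sum of two forced zeros. One has a row of the first gadget, a column of the last gadget and register $u_R$. The other is a regular point of $C_0$ with register $v_R$. For each of the other two groups, $\mathbf a+\mathbf b$ is a sum of two forced ones. Indeed, it can be split so that each summand has at least two ones in the preceding group, and exactly one in the current group and in each later group.

Apply Claim 1, using the sum of the variables of the current group minus $1$ as the auxiliary function. Consider the points with exactly one $1$ in each later group. Those with no $1$ in the current group have value at most $\phi(\mathbf b)<0$.

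Each variable of the current group is the only non-zero variable of that group at some forced one of this kind. For a row or a column take a test point, and for a register take a point with two columns. Hence the weights in the current group are positive. It follows that the points with at least two ones in the group have value at least $\phi(\mathbf a)>0$. This establishes our assumptions for the next group.

After the third group all points are forced, so our set specifies a threshold function $f$. Its size is

$$
(\nu+4G-2)+1+(G-1)+3=n+1 .
$$

Property 1 follows from Lemma 2. For property 2, let $\tau_3,\tau_4,\tau_5$ be the auxiliary functions of Step 3 in order, and take $\tau=\sum_{i=1}^5K^i\tau_i$ with $K$ large. □

## 5. Specification number of large minors

Let $f$ be the function from Theorem 3, and fix a normalised $\phi$. Let $g$ be a proper minor of $f$ with $m\ge n/2+t$ variables, all relevant. The substitution defining $g$ is an injective affine map from $\{0,1\}^m$ onto a proper subset $L$ of $\{0,1\}^n$. We identify $g$ with the restriction of $f$ to $L$. In this section, "essential" means essential for $g$.

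**Claim 2.** *Suppose an affine function $\psi$ has the right sign at all active essential points. Then for every active $\mathbf x\in L$, we have $\psi(\mathbf x)>0$ if and only if $f(\mathbf x)=1$.*

**Proof.** Take $\tau$ from Theorem 3. For large $K$, the function $\psi+K\tau$ has the right sign at all essential points. By Theorem 1 it defines $g$ on $L$. At active points it equals $\psi$. □

A *block* is the set of all variables of $f$ replaced by literals of one variable of $g$. Flipping all coordinates of a block maps $L$ to itself. A block is *pure* if it contains no selector. A main variable is *free* if it forms a block by itself.

By (1), there are at least $m-(n-\nu)\ge(\nu+t)/2$ pure blocks. Their total size is at most $\nu$. So the number $n_1$ of free variables satisfies

$$
n_1\ \ge\ t+\sum_{D\text{ pure},\ |D|\ge2}(|D|-2). \tag{10}
$$

Let $I$ be the set of indices of the free variables in one of the classes $A,B$, and assume that $q:=|I|\ge n_1/3$. We will choose the class at the end. The variables of $I$ are symmetric in $g$, because the value of $f$ depends on the main variables only through the numbers of ones in $A$ and in $B$.

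Call a point *polarised* if it has at most $h/10$ ones or at most $h/10$ zeros in $I$. Since $q\ge t/3>300h$, a polarised point has a well-defined *majority value* on $I$. Our aim is to find an essential point that is not polarised. As in [9, Lemma 5], permuting the symmetric variables will then produce further essential points.

We first show that many coordinates in $I$ can be flipped, within $L$, with only a small change in weight.

**Lemma 3.** *Let $\mathbf y\in L$ be active and polarised, with $|d(\mathbf y)|\le h+1$, and let $j^*\in(A\cup B)\setminus I$. There are a set $J\subseteq I$ and an active point $\mathbf y'\in L$ in the same cell such that*

1. *$h\le|J|\le q/32$, and $\mathbf y$ takes its majority value throughout $J$;*
2. *within $I\cup\{j^*\}$, the points $\mathbf y$ and $\mathbf y'$ differ exactly on $J$;*
3. *$d(\mathbf y')=d(\mathbf y)$ and $|w(\mathbf y')-w(\mathbf y)|\le2|J|/h$.*

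**Proof.** Flipping a main coordinate of $\mathbf y$ changes $d$ by $\pm h$ or $\pm(h+1)$. Call the sign of this change the *direction* of the coordinate.

Suppose $\mathbf y$ has $p_A$ ones in $A$ and $p_B$ ones in $B$. Then $|(h+1)p_A-hp_B|\le2h+2$, and so $|p_A-p_B|\le k+3$. The numbers of coordinates of the two directions are $|A|-p_A+p_B$ and $|B|-p_B+p_A$. Each is at most $\nu/2+h$.

The coordinates of $I$ with the majority value share one direction. At least $t/2-h$ pure blocks contain no coordinate of that direction. Discard those inside $I$, of which there are at most $h/10$, and the block containing $j^*$. At least $t/3$ blocks remain. By (10), their average size is at most

$$
2+3n_1/t\le5n_1/t\le15q/t .
$$

Put $\gamma=h+1$ if $I\subseteq A$, and $\gamma=h$ if $I\subseteq B$. Take the $2\gamma$ smallest remaining blocks. Among them choose a maximal subfamily whose flipping changes $d$ by a multiple of $\gamma$. Any $\gamma$ integers contain a non-empty subfamily with sum divisible by $\gamma$, so more than $\gamma$ blocks are chosen. Their union $F$ satisfies $\gamma<|F|\le30(h+1)q/t$.

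Flipping $F$ changes $d$ by an amount of absolute value $\gamma\lambda$, where $\lambda$ is an integer and

$$
h|F|\le\gamma\lambda\le(h+1)|F|.
$$

Hence $h\le\lambda\le31hq/t\le q/32$ and $|F|\le1.01\lambda$. Let $J$ consist of $\lambda$ coordinates of $I$ with the majority value, and obtain $\mathbf y'$ by flipping $F\cup J$. Then $\mathbf y'\in L$ and $d(\mathbf y')=d(\mathbf y)$.

The flips in $F\cap A$ and in $J\cap A$ have opposite directions, so $\alpha$ changes by at most $1.01\lambda$. By (7), the weight changes by at most $1.01^2\lambda/h+0.02\le2\lambda/h$. □

The next two lemmas give two ways of finding the required essential point.

**Lemma 4.** *Let $\phi'$ be an affine function with the same main weights as $\phi$. Suppose that $\phi'$ has the right sign at all active points of $L$, and that $|\phi'|\ge1/4$ at those which are not constant on $I$. Then some essential point is not polarised.*

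**Proof.** Assume that all essential points are polarised. By Theorem 1(2), some of them are not constant on $I$.

Consider any such point. The function $g$ becomes positive after negating some of its variables, either all of those in $I$ or none of them. By Theorem 1(4), flipping a suitable coordinate in $I$ therefore changes the value of $g$ at this point. The value of $f$ at an inactive point depends only on the selectors, so the point is active. By Lemma 2(1), it satisfies $|d|\le h+1$.

Among these essential points choose $\mathbf y$ with the least value $\mu=|\phi'(\mathbf y)|$. Then $\mu\ge1/4$. Apply Lemma 3 to $\mathbf y$, with any $j^*$. Choose $J'\subseteq I\setminus J$ with $|J'|=|J|$ on which $\mathbf y$ takes its majority value. Put

$$
\psi_\pm=\phi'\pm\frac{9.5\,\mu}{h}\Bigl(\sum_{j\in J}x_j-\sum_{j\in J'}x_j\Bigr).
$$

The bracket vanishes at points constant on $I$, and has absolute value at most $h/10$ at polarised points. So both $\psi_+$ and $\psi_-$ have the right sign at all active essential points.

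At $\mathbf y'$ the bracket has absolute value $|J|$, whereas

$$
|\phi'(\mathbf y')|\le\mu+2|J|/h\le9\mu|J|/h .
$$

Thus $\psi_+(\mathbf y')$ and $\psi_-(\mathbf y')$ have opposite signs, contradicting Claim 2. □

**Lemma 5.** *Suppose that $\mathbf z_i\in L$ for some $i\in I$, and $\mathbf z_{j^*}\notin L$ for some $j^*\in A\cup B$. Then some essential point is not polarised.*

**Proof.** The variables of $I$ are free, so $\mathbf z_j\in L$ for all $j\in I$. In particular, $j^*\notin I$. Apply Lemma 3 to $\mathbf y=\mathbf z_i$ and $j^*$. The point $\mathbf y'$ is a one by Lemma 2(2), and $\phi(\mathbf y')<2|J|/h$. Put

$$
\psi=\phi+\frac3h\sum_{j\in J}(x_{j^*}-x_j).
$$

Then $\psi(\mathbf y')=\phi(\mathbf y')-3|J|/h<0$. By Claim 2, it suffices to show that $\psi$ has the right sign at every polarised active point $\mathbf x\in L$.

At the test points of ordinary cells we have $\psi=\phi$. At $\mathbf z_j$ with $j\ne j^*$ we have $\psi\le\phi<0$. If $d(\mathbf x)\ne0$, then

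$$
|\psi(\mathbf x)-\phi(\mathbf x)|\le\frac{3q}{32h}<k\le|\phi(\mathbf x)|.
$$

It remains to consider points with $d(\mathbf x)=0$ that are not test points. In a low cell $\phi(\mathbf x)>0$, and passing to $\psi$ lowers the value by at most $3/h$ times the number of ones in $J$. If the majority value is $0$, the loss is at most $0.3<1/2$. If it is $1$, the loss is at most $3q/(32h)<q/(6h)$, and $\mathbf x$ has at least $q/2$ main variables equal to $1$. In both cases $\psi(\mathbf x)>0$ by Lemma 2(3).

In a high cell $\phi(\mathbf x)<0$, and the value rises by at most $3/h$ times the number of zeros in $J$. The same estimates, with zeros and ones exchanged, give $\psi(\mathbf x)<0$. □

We can now prove the main result.

**Theorem 4.** *For all sufficiently large $n$ and all $t$ with $10^4\sqrt n\le t\le n/2$, there is $f\in\mathcal T_n$ with the following property. If $g$ is a proper minor of $f$ with at least $n/2+t$ variables, all relevant, then*

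$$
\sigma(g)\ge2^{t/11000}.
$$

**Proof.** We keep the notation above. We show that, for a suitable choice of $I$, some essential point is not polarised.

*Case 1: some $\mathbf z_j$ is not in $L$.* Take $I$ in a class containing at least half of the free variables. If $\mathbf z_i\in L$ for some $i\in I$, apply Lemma 5. Otherwise all test points in $L$ are constant on $I$. By Lemma 2(3), Lemma 4 then applies with $\phi'=\phi$.

*Case 2: every $\mathbf z_j$ is in $L$.* For distinct $j,j'$ in the same class, the points $\mathbf z_j$ and $\mathbf z_{j'}$ differ exactly in coordinates $j$ and $j'$. So $x_j$ is not fixed, and its block lies in $\{x_j,x_{j'}\}$ for every such $j'$. Thus all main variables are free. Since $g$ is proper, some selector is constant on $L$, or two selectors are equal or complementary on $L$.

No such relation holds at all test points. To see this, associate with each selector the non-empty set of cells whose test points have this selector equal to $1$. These sets are distinct: rows and columns give different pairs of cells within a single gadget, each register occurs in at least two gadgets, and different registers occupy different cells. Also, no two of these sets cover all cells, because each involves at most two registers.

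Hence there is a cell, necessarily ordinary, with no active point in $L$. The margin of its test point occurs in $E_A$ and $E_B$ with non-negative coefficients, not both zero. Decrease this margin so that $E_A$ and $E_B$ drop by $N\xi_A$ and $N\xi_B$, where $\xi_A,\xi_B\ge0$ and $\max\{\xi_A,\xi_B\}=1/4$. Increase $s_j$ by $\xi_A$ for $j\in A$ and by $\xi_B$ for $j\in B$. By Lemma 1, some affine function $\phi'$ has these margins.

By (4), $\Delta$ is unchanged, $a$ increases by $\xi_A$, and $b$ decreases by $\xi_B$. So the main weights are unchanged. On the active points of $L$, the function $\phi'$ therefore equals $\phi-\xi_A$ in the $A$-cell, $\phi-\xi_B$ in the $B$-cell, and $\phi$ elsewhere.

Take $I=A$ if $\xi_A=1/4$, and $I=B$ otherwise. Both classes have size at least $\nu/3=n_1/3$. The function $\phi'$ has the right sign at the test points in $L$, and $\phi'(\mathbf z_j)<-1/4$ for $j\in I$. By Lemma 2(3), it has the right sign and absolute value at least $1/4$ at all other active points of $L$. So Lemma 4 applies.

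In both cases some essential point has $p$ ones in $I$, where $\min\{p,q-p\}>h/10$. Every permutation of its coordinates in $I$ gives an essential point. Therefore, by (1),

$$
\sigma(g)\ge\binom qp\ge2^{\min\{p,\,q-p\}}\ge2^{h/10}\ge2^{t/11000}. \qquad\square
$$

Taking $t=\varepsilon n$ gives an exponential bound.

**Corollary 1.** *Let $0<\varepsilon<1/2$. For all sufficiently large $n$ there is $f\in\mathcal T_n$ such that every proper minor with at least $(1/2+\varepsilon)n$ variables, all relevant, has specification number at least $2^{\varepsilon n/11000}$.*

For $t=10^4\sqrt n$ the bound in Theorem 4 still exceeds $n+1$. Since functions in $\mathcal T_m$ have no irrelevant variables for $m\ge2$, we obtain the following.

**Corollary 2.** *For all sufficiently large $n$, some $f\in\mathcal T_n$ has no minor in $\mathcal T_m$ with $n/2+10^4\sqrt n\le m<n$. Any conservative operation that produces $f$ from a function with fewer variables and minimum specification number must add more than $n/2-10^4\sqrt n$ variables.*

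By Theorem 2, the fraction $1/2$ is best possible in both corollaries.

## 6. Concluding remarks and open problems

Let $\mu(n)$ be the largest integer such that every function in $\mathcal T_n$ has a proper minor with minimum specification number and at least $\mu(n)$ variables. We have shown that, for large $n$,

$$
\frac{n+1}{2}\le\mu(n)<\frac n2+10^4\sqrt n .
$$

Thus the list of operations in [9] cannot be completed by further conservative operations that add boundedly many variables. Our results do not apply to operations whose argument is not a minor of the result.

We have not tried to optimise the constants or the error term, and we leave the order of $\mu(n)-n/2$ undetermined. The function in Theorem 4 depends on $t$. It would be interesting to know whether a single function in $\mathcal T_n$ can satisfy a bound $2^{\Omega(t)}$ for all admissible $t$ at once.
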